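\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Shared Buffer Proportional to the Channel Disparity Gives Near-Optimal Age of Information Over Erasure Channels for Any Number of Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted system in which a base station (BS) forwards the Bernoulli update packets of $N$ sources to their users over memoryless erasure channels with feedback. The BS transmits at most one packet per slot and can store only $B$ packets in total. Let $\kappa$ be the ratio of the largest to the smallest channel success probability. We show that every causal policy with unlimited storage can be replaced by a randomized policy that stores at most $C(\varepsilon)\kappa$ packets and increases the expected average age of each user by a factor of at most $1+\varepsilon$. The constant $C(\varepsilon)=(1/\varepsilon)^{O(1/\varepsilon)}$ does not depend on the number of sources, the arrival rates or the channels. The linear dependence on $\kappa$ is optimal, since for small $\varepsilon$ some networks need $B=\Omega(\kappa/\sqrt{\varepsilon})$. For every $B$, we also find the worst-case ratio between the optimal weighted ages with $B$ stored packets and with unlimited storage, up to absolute constants.
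\end{abstract}

\section{Introduction}
We study a BS that receives update packets from many sources at random times and forwards them to users over unreliable channels. Freshness at the users is measured by the age of information \cite{survey}. A packet that is not delivered in its arrival slot must be stored or dropped, so freshness depends on the available storage. Banerjee, Ulukus and Ephremides \cite{bue} examined this dependence for one source, by charging a cost for keeping a packet for one more slot. Their motivating example was a transmitter whose limited buffer is shared by several sources, and they proposed the storage cost as a step toward a Whittle index policy \cite{whittle} for it. We address the basic question about that system: how large must the shared buffer be?

The scheduling literature with random arrivals has concentrated on two extremes. With one buffer per source, Kadota and Modiano \cite{km} give a randomized policy within a factor $4$ of the optimum. With no buffer, structural results and index policies are given in \cite{hmd,nino}. The simulations of Hsu, Modiano and Duan \cite{hmd}, which use reliable channels, show only a mild gain from adding buffers. Queueing studies compute the age under particular rules for small or shared buffers \cite{yk,dogan,kesidis}, and \cite{maatouk} compares per-source waiting rooms with none under fixed priorities. To our knowledge, none of these works bounds the loss caused by a shared buffer of a given size, relative to the best policy with unlimited storage.

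We show that this loss is controlled by the channels alone. Suppose that the success probabilities lie in $[q_-,q_+]$, and call $\kappa=q_+/q_-$ the \emph{channel disparity}. Theorem~\ref{th:main} states that a buffer of $\kappa(1/\varepsilon)^{O(1/\varepsilon)}$ packets reproduces the ages of any causal policy within a factor $1+\varepsilon$, for all users simultaneously. Thus, over a common erasure channel, a buffer whose size depends only on $\varepsilon$ is near-optimal for any number of sources, any arrival rates and any weights. Theorem~\ref{th:conv} shows that order $\kappa/\sqrt{\varepsilon}$ packets are needed in the worst case when $\varepsilon<10^{-7}$. For each such $\varepsilon$, the required buffer size is therefore $\Theta(\kappa)$. We do not determine the exact dependence on $\varepsilon$, although we show that a polynomial in $1/\varepsilon$ suffices for the weighted age when the weights have a bounded ratio.

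We then turn to buffers that are too small for near-optimality. Theorem~\ref{th:small} shows that, with $B$ stored packets, the worst-case factor by which the optimal weighted age increases is, up to absolute constants,
\begin{align}\label{eq:g}
g_B=\min\left\{\kappa^{\frac{1}{3(2^B-1)}},\ q_-^{-\frac{1}{2^{B+2}-3}}\right\},
\end{align}
where the first term is omitted for $B=0$. For $B\geq1$, the relaxation that replaces the buffer limit by a storage cost has a worst-case gap of the same order.

The main difficulty in Theorem~\ref{th:main} is that the policy to be matched is arbitrary. It may leave the channel to most sources only in rare bursts, and those sources must store their packets in between. We remove the bursts by repeatedly restarting a simulation of the policy from its stationary distribution. We also use several known ideas. Splitting the sources into three groups with a negligible middle group follows the approximation scheme of Kenyon, Schabanel and Young for data broadcast \cite{ksy}. Threshold admission of random arrivals appears in \cite{hmd,sv,chen}, and the use of delivery rates and randomized schedules follows \cite{km}.

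\section{System Model and Problem Formulation}
There are $N$ sources, and source $i$ updates user $i$. At the beginning of each slot $t=1,2,\ldots$, a packet of source $i$ arrives at the BS with probability $p_i\in(0,1]$. After seeing the arrivals, the BS transmits at most one packet, which may be new or stored. A packet of source $i$ transmitted in slot $t$ is delivered if $c_i(t)=1$, where $c_i(t)$ is Bernoulli with mean $q_i\in[q_-,q_+]\subset(0,1]$. All arrivals and channel variables are independent. The BS does not see the channel variables in advance, and it learns the outcome of its transmission at the end of the slot.

The BS then keeps at most $B$ packets, one in each \emph{cell} of its buffer, and drops the others. In particular, a packet can be retransmitted only if it is stored. Packets are not coded or split. Only packet storage is limited: a causal policy knows the parameters, may remember the whole history and may randomize. It may also transmit a dummy packet, which amounts to tossing a coin.

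The age $v_i(t)$ is $t$ minus the arrival slot of the freshest packet delivered to user $i$ before slot $t$, with $v_i(t)=t$ if there is none. For a policy $\pi$ and weights $w_i>0$, let
\begin{align}
\Delta_i(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[v_i(t)],\qquad
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^Nw_i\E_\pi[v_i(t)].
\end{align}
Let $J_B$ be the infimum of $J(\pi)$ over causal policies with $B$ cells, and let $J_\infty$ be the infimum with unlimited storage. We have $J_B=J_\infty$ for $B\geq N$, since each transmitted packet can be replaced by the freshest packet of its source. We wish to determine
\begin{align}\label{eq:Gamma}
\Gamma_B=\sup\frac{J_B}{J_\infty},
\end{align}
where $q_-$ and $q_+$ are fixed and the supremum is over all $N$, $p_i$, $w_i$ and $q_i\in[q_-,q_+]$.

\section{Algorithm and Analysis}
We begin with three tools that are used in both the upper and the lower bounds.

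\textit{Delivery time:} Let $D_i(t)$ be the least $n\geq1$ such that some packet of source $i$ that arrives in slot $t$ or later is delivered by the end of slot $t+n-1$. For $n\geq0$, the events $\{D_i(t)>n\}$ and $\{v_i(t+n)>n\}$ coincide. Summing over $t$ and $n$ gives $\sum_{t\leq T}v_i(t)\leq\sum_{t\leq T}D_i(t)$. Hence,
\begin{align}\label{eq:D}
\Delta_i(\pi)\leq\sup_t\E[D_i(t)],
\end{align}
and $\E[v_i(t)]=\E[D_i(t)]$ in a stationary system. For example, suppose that source $i$ keeps its freshest packet in a cell of its own and is scheduled independently with probability $\mu_i$ in each slot. Then \eqref{eq:D} gives, as in \cite[Prop.~4]{km},
\begin{align}\label{eq:rand}
\Delta_i(\pi)\leq\frac1{p_i}-1+\frac1{\mu_iq_i}.
\end{align}

\textit{Stationary regimes:} A packet is \emph{useful} if it is fresher than all delivered packets of its source. The \emph{state} at the start of a slot consists of the ages of the users and of the stored useful packets. An \emph{action} is a rule that selects at most one useful packet to transmit, given the arrivals, and selects the useful packets to keep, given the arrivals and the outcome. Each vector of user ages is compatible with finitely many state--action pairs.

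A \emph{regime} is a stationary evolution of the system over $t\in\mathbb Z$ in which the action is drawn from a distribution that depends only on the state. In a regime, let $\Delta_i=\E[v_i(t)]$, and let $r_i$ be the probability of a delivery to user $i$ in a slot. Source $i$ is transmitted with probability $r_i/q_i$, and no packet is delivered twice. The ages are finite, so every user receives packets. Thus,
\begin{align}\label{eq:feas}
0<r_i\leq p_i,\qquad \sum_i\frac{r_i}{q_i}\leq1.
\end{align}
The next lemma is the usual occupation measure argument \cite{borkar}.

\begin{lemma}\label{lem:regime}
Let $\pi$ use $B\leq\infty$ cells, with $J(\pi)<\infty$. There is a regime with $B$ cells such that $\Delta_i\leq\Delta_i(\pi)$ for all $i$ and $\sum_iw_i\Delta_i\leq J(\pi)$.
\end{lemma}
\begin{Proof}
Drop all packets that are not useful, and replace their transmissions by coin tosses. This changes no age. Let $\nu_T$ be the law of the state--action pair, averaged over slots $1,\ldots,T$. By Markov's inequality, these laws are tight on a countable set, so a subsequence converges in total variation to a law $\nu$. One step of the dynamics takes $\nu_T$ to a law on states within $1/T$ of the state marginal of $\nu_T$. Therefore, the state marginal of $\nu$ is invariant when actions are drawn from the conditional laws of $\nu$. This defines a regime, and the inequalities follow from Fatou's lemma.
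\end{Proof}

\textit{Age at a given delivery rate:} Define
\begin{align}
A_i(r)=\frac1{2r}+\frac{r}{2p_i^2}.
\end{align}
This is the age of a threshold rule for Poisson arrivals with immediate delivery, cf.\ \cite{sv}. It is also a lower bound in our system, whatever is stored.

\begin{lemma}\label{lem:single}
In every regime, $\Delta_i\geq A_i(r_i)$.
\end{lemma}
\begin{Proof}
We omit the index $i$ and assume $\Delta<\infty$. Put $m=1/r$ and $\theta=m-1/p\geq0$, and define
\begin{align}
h(x)=\int_0^x\max\{m-u,1/p\}\,du,\qquad \lambda=h(\theta)=\frac{m^2-p^{-2}}2,\qquad H(x,y)=\min\{h(x),\lambda+h(y)\}.
\end{align}
Let $v=v(t)$, let $z$ be $t$ minus the last arrival slot before $t$, and let $\Phi(t)=H(v-1,z-1)$. Since $0\leq\Phi(t)\leq mv$, it is integrable. Put $z'=0$ if a packet arrives in slot $t$, and $z'=z$ otherwise.

Without a delivery in slot $t$, we have $\Phi(t+1)=H(v,z')$. With a delivery, $v(t+1)-1\geq z'$, so $\Phi(t+1)\geq h(z')\geq H(v,z')-\lambda$. Also, $H(v,z)-H(v,0)\leq(h(v)-\lambda)^+=(v-\theta)^+/p$. Hence,
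\begin{align}
v+\E\big[\Phi(t+1)+\lambda\mathbf 1\{\text{delivery}\}\,\big|\,\text{past}\big]-\Phi(t)\geq\min\{v,\theta\}+H(v,z)-H(v-1,z-1).
\end{align}
If $v\leq\theta$, the right side equals $v+h(v)-h(v-1)\geq m$. If $v>\theta$, it is at least $\theta+1/p=m$. Taking expectations gives $\Delta+\lambda r\geq m$, which is the claim.
\end{Proof}

\textit{Batch policy:} We next show that any number of sources can approach this bound with few cells, at the price of an additive delay. Fix integers $K\geq30$ and $\ell\geq1/q_-$, and put
\begin{align}\label{eq:par}
\eta=1/K,\qquad L=K^6\ell,\qquad M=\lceil2KLq_+\rceil.
\end{align}
We divide time into \emph{blocks} of $\ell$ slots and \emph{frames} of $L$ slots.

\begin{lemma}\label{lem:batch}
Let $\mathcal S$ be a set of sources with rates $0<r_i\leq p_i$ and $U=\sum_{i\in\mathcal S}r_i/q_i\leq1$. Suppose that some slots are offered to $\mathcal S$, and that the offer patterns of the blocks are i.i.d.\ and independent of the arrivals and channels of $\mathcal S$. If the mean number of offered slots per block is at least $(1-2\eta)(U+\eta)\ell$, then $\mathcal S$ can be served in these slots with $2M$ cells so that
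\begin{align}
\E[v_i(t)]\leq(1+16\eta)A_i(r_i)+4L,\qquad i\in\mathcal S,\ t\geq1.
\end{align}
\end{lemma}
\begin{Proof}
After admitting a packet of source $i$, the BS ignores that source for $\lceil1/r_i-1/p_i\rceil+L$ slots and then admits its next arrival. The admissions of different sources form independent renewal processes. The gaps of source $i$ exceed $L$, have variance at most $1/p_i^2$, and have mean $m_i\in[1/r_i,1/r_i+L+1]$. The BS makes these processes stationary by drawing a fictitious past for them.

Each admitted packet receives an independent mark, uniform on $[0,1]$. During a frame, the BS keeps the $M$ packets with the smallest marks among those admitted in that frame. In the offered slots of the next frame, it transmits them in increasing order of mark, each until it is delivered. It drops those that remain at the end of that frame. This uses $2M$ cells.

Fix a source $i$, and condition on all admission times. Let $W$ be the sum of $1/q_j$ over the sources $j\neq i$ admitted in a given frame, and put
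\begin{align}
\Lambda=(U+\eta)L\in[\eta L,2L],\qquad \psi=\frac{(1-4\eta)\Lambda}{\max\{\Lambda,W\}}.
\end{align}
Suppose that a packet of source $i$ is admitted in this frame and has mark at most $\psi$. Let $Z$ be the number of transmissions needed to deliver all packets of the frame with marks at most $\psi$. Then
\begin{align}
\E[Z]\leq\psi W+\ell\leq(1-3\eta)\Lambda,\qquad \operatorname{Var}(Z)\leq2\ell\,\E[Z]\leq4\ell L,
\end{align}
since a geometric variable with mean $1/q_j\leq\ell$ has second moment at most $2\ell/q_j$. The number $F$ of slots offered in the next frame is independent of $Z$, with $\E[F]\geq(1-2\eta)\Lambda$ and $\operatorname{Var}(F)\leq\ell L$. By Chebyshev's inequality, $P(Z>F)\leq5\ell L/(\eta^2L)^2=5\eta^2\leq\eta$. The number of packets with marks at most $\psi$ has mean at most $q_+\E[Z]\leq\eta M$, so it exceeds $M$ with probability at most $\eta$. If neither event occurs, the packet of source $i$ is delivered.

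Thus, given the admission times, a packet of source $i$ is lost with probability at most
\begin{align}
1-(1-2\eta)\psi\leq f:=1-\frac{(1-6\eta)\Lambda}{\max\{\Lambda,W\}}.
\end{align}
Its packets belong to different frames, so their losses are conditionally independent. Without the conditioning, $W$ is a sum of independent terms, with $\E[W]\leq UL\leq\Lambda$ and $\operatorname{Var}(W)\leq\ell L$. Hence $\E[\max\{\Lambda,W\}]\leq\Lambda+\sqrt{\ell L}\leq(1+\eta^2)\Lambda$, and
\begin{align}\label{eq:f}
\sum_{k\geq1}\E[f^k]=\E\left[\frac1{1-f}\right]-1\leq\frac{1+\eta^2}{1-6\eta}-1\leq8\eta.
\end{align}

Every packet admitted by slot $t-2L$ is delivered or dropped before slot $t$. List these admissions of source $i$ as $s_1>s_2>\cdots$. Fictitious packets may be counted as delivered, because $v_i(t)\leq t$. Then
\begin{align}\label{eq:back}
v_i(t)\leq t-s_1+\sum_{k\geq1}(s_k-s_{k+1})\mathbf 1\{\text{the packets admitted at }s_1,\ldots,s_k\text{ are lost}\}.
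\end{align}
If $X$ is a gap of the renewal process, then
\begin{align}
\E[t-2L-s_1]=\frac{\E[X(X-1)]}{2m_i}\leq\frac{m_i}2+\frac1{2m_ip_i^2}\leq A_i(r_i)+L.
\end{align}
The values of $f$ in different frames have a common law and are independent of the admissions of source $i$. By H\"older's inequality, given these admissions, the $k$th indicator in \eqref{eq:back} has mean at most $\E[f^k]$. Finally, $\E[s_k-s_{k+1}]=m_i\leq2A_i(r_i)+2L$. With \eqref{eq:f}, this gives $\E[v_i(t)]\leq(1+16\eta)A_i(r_i)+(3+16\eta)L$.
\end{Proof}

\textit{Replacing an arbitrary policy:} The delay $4L$ is harmless only for sources whose age is much larger than $L$. The other sources are few enough to have their own cells, but we have no formula for their best schedule. We let the given policy schedule the fastest of them, and we restart it in every block so that the slots it leaves free satisfy Lemma~\ref{lem:batch}.

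\begin{theorem}\label{th:main}
Let $K\geq30$ be an integer and let $B\geq\kappa K^{8K}$. For every network with $q_i\in[q_-,q_+]$ and every causal policy $\pi$ with unlimited storage, there is a randomized causal policy $\pi'$ with $B$ cells such that
\begin{align}
\Delta_i(\pi')\leq\left(1+\frac{30}K\right)\Delta_i(\pi),\qquad i=1,\ldots,N.
\end{align}
Moreover, $\Gamma_B\leq1+30/K$.
\end{theorem}
\begin{Proof}
Sources with $\Delta_i(\pi)=\infty$ can be removed from the network and simulated, so we assume $J(\pi)<\infty$. Take the regime of Lemma~\ref{lem:regime}, and put $u_i=r_i/q_i$. Both claims follow if we obtain $\Delta_i(\pi')\leq(1+30\eta)\Delta_i$ for all $i$.

Consider the $K$ block lengths $\ell=K^{8s}\lceil1/q_-\rceil$, $0\leq s<K$. For a given $\ell$, with $L$ and $M$ as in \eqref{eq:par}, call source $i$
\begin{align}
\text{\emph{fast} if }\Delta_i\leq\ell/K,\qquad \text{\emph{middle} if }\ell/K<\Delta_i\leq KL,\qquad \text{\emph{slow} if }\Delta_i>KL.
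\end{align}
The $K$ middle groups are disjoint and $\sum_iu_i\leq1$. Hence, for at least $K/2$ of the block lengths, the sum of $u_i$ over the middle group is at most $2\eta$. The policy $\pi'$ selects one of these lengths uniformly at random, once, before slot $1$. Each source is then middle with probability at most $2\eta$.

Each fast or middle source keeps its freshest packet in its own cell. By Lemma~\ref{lem:single}, such a source has $r_i\geq1/(2KL)$. Since $\sum_ir_i\leq q_+$, there are at most $M$ of them. The slow sources share $2M$ cells. As $L\leq K^{8K-2}\lceil1/q_-\rceil$ and $q_+\lceil1/q_-\rceil\leq2\kappa$, the total is at most $3M\leq15\kappa K^{8K-1}\leq B$.

At the start of each block, the BS draws an independent state from the stationary law of the regime and starts a simulated \emph{copy} of the whole system from it. The copy records only ages and holds no packets. Each slot independently receives one of three labels.
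\begin{itemize}
\item With probability $1-2\eta$, it is a \emph{simulation slot}, and the copy advances by one step. The copy uses the real arrivals of the fast sources in this slot, and simulated arrivals and channels for all other sources. If the copy transmits a packet of a fast source, the BS transmits its freshest packet of that source, or a dummy if it has none, and reports the outcome to the copy. If the copy transmits a packet of a slow source, the slot is offered to the slow group.
\item With probability $\eta$, the slot goes to the middle group, in which source $i$ is scheduled with probability $u_i/(2\eta)$.
\item With probability $\eta$, the slot is offered to the slow group.
\end{itemize}
The evolution of a copy depends only on its initial draw and on the randomness of its own block. We now fix $\ell$ and treat the three groups in turn.

For the slow group, let $U$ be the sum of its $u_i$. The offer patterns are i.i.d.\ over blocks and independent of the real arrivals and channels of this group. A slot is offered with probability $\eta+(1-2\eta)U\geq(1-2\eta)(U+\eta)$. We apply the policy of Lemma~\ref{lem:batch}. Since $A_i(r_i)\leq\Delta_i$ and $L<\eta\Delta_i$, a slow source has average age at most $(1+20\eta)\Delta_i$.

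A middle source is scheduled with probability $u_i/2$ in each slot. By \eqref{eq:rand} and Lemma~\ref{lem:single}, its average age is at most $3/r_i\leq6\Delta_i$.

For a fast source $i$, let $x$ be its real age at the start of a block. Consider the instant after the first $k$ slots of the block, $0\leq k\leq\ell$, and let $V$ be the age of user $i$ in the copy. Given the labels, $V$ has the stationary law, so $V$ is independent of the labels and has mean $\Delta_i$. For this calculation, extend the labels to the past of the block by new independent draws. Let $Y$ be the number of slots that we must count backward to find $V$ simulation slots. Then $Y$ is independent of $x$, its law does not depend on $k$, and
\begin{align}
\E[Y]=\Delta':=\frac{\Delta_i}{1-2\eta}.
\end{align}
If $Y\leq k$, the copy has delivered a packet that really arrived $Y$ slots ago, and the BS has delivered one that is at least as fresh. If $Y>k$, the real age is at most $x+k$. In both cases, the real age is at most
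\begin{align}
Y+x\,\mathbf 1\{Y>k\}.
\end{align}
We have $P(Y>\ell)\leq\Delta'/\ell$ and $\sum_{k\geq0}P(Y>k)=\Delta'$. Therefore, both the mean age at the start of the next block and the mean age averaged over this block are at most $\Delta'+\E[x]\Delta'/\ell$. The first block has $x=1$, and $\Delta'/\ell\leq\eta/(1-2\eta)$. By induction over blocks, both quantities are at most
\begin{align}
\frac{\Delta'}{1-\Delta'/\ell}\leq\frac{\Delta_i}{1-3\eta}\leq(1+4\eta)\Delta_i.
\end{align}

Averaging over $\ell$ gives $\Delta_i(\pi')\leq(1+20\eta)\Delta_i+2\eta\cdot5\Delta_i=(1+30\eta)\Delta_i$.
\end{Proof}

Theorem~\ref{th:main} bounds storage and does not bound computation, since $\pi'$ samples from a regime of $\pi$. When the weights are comparable and $N>B$, the batch policy alone suffices. Its parameters then come from a convex program, and the buffer size is polynomial in $K$.

\begin{corollary}\label{cor:poly}
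If $\max_iw_i\leq\omega\min_iw_i$, $K\geq30$ is an integer and $B\geq10\kappa\sqrt\omega K^7$, then $J_B\leq(1+18/K)J_\infty$.
\end{corollary}
\begin{Proof}
We may assume $N>B$. Choose the $r_i$ to minimize $J'=\sum_iw_iA_i(r_i)$ subject to \eqref{eq:feas}. By Lemmas~\ref{lem:regime} and~\ref{lem:single}, $J'\leq J_\infty$. Apply Lemma~\ref{lem:batch} to all sources, with all slots offered and $\ell=\lceil1/q_-\rceil$. This needs $2M\leq10\kappa K^7$ cells. By the Cauchy--Schwarz inequality,
\begin{align}
J'\geq\frac{(\sum_i\sqrt{w_i})^2}{2q_+}\geq\frac{N\sum_iw_i}{2q_+\sqrt\omega}.
\end{align}
Thus, the additive term satisfies $4L\sum_iw_i\leq16\kappa\sqrt\omega K^6J'/N\leq2J'/K$.
\end{Proof}

\textit{Converse:} We now show that the factor $\kappa$ in Theorem~\ref{th:main} is necessary. While the BS delivers one packet over a weak channel, about $\kappa$ packets can arrive for the strong channels. The BS must store them, lose them, or make the weak user wait.

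\begin{theorem}\label{th:conv}
For all $0<q_-\leq q_+\leq1$ and $B\geq0$,
\begin{align}
\Gamma_B\geq1+\frac{10^{-7}}{\max\{1,B/\kappa\}^2}.
\end{align}
\end{theorem}
\begin{Proof}
Put $q=q_-$, $Q=q_+$, $\xi=\max\{1,B/\kappa\}$ and $\sigma=\frac12-\frac1{2000\xi}$. Source $0$ has success probability $q$, arrival probability $p_0=q/(1+q)$ and weight $q/2$. There are $n$ \emph{strong} sources, each with success probability $Q$, arrival probability $p=\sigma Q/n$ and weight $p/n$.

Let $b(t)=1$ if, after the arrivals of slot $t$, the freshest packet of source $0$ would still be undelivered had it been transmitted in every slot since its arrival. Let $b(t)=0$ otherwise. In each slot, $b$ is reset to $1$ with probability $p_0$, is reset to $0$ with probability $(1-p_0)q=p_0$, and is otherwise unchanged. In other words, it is replaced by a fair coin with probability $2p_0$.

We first bound $J_\infty$. Transmit the freshest packet of source $0$ when $b(t)=1$. Otherwise, transmit the most recent undelivered strong packet, with a fixed order for ties. By \eqref{eq:D}, source $0$ has age at most $1/p_0-1+1/q=2/q$. For a given strong packet, let $X$ count that packet and the packets ahead of it. Initially $\E[X]\leq2$. Until the packet is delivered, the drift of $X+Qb/(2p_0)$ is at most
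\begin{align}
\sigma Q-Q(1-b)+Q\left(\tfrac12-b\right)=-\left(\tfrac12-\sigma\right)Q.
\end{align}
Its mean time in the system is therefore at most a constant $C$ that does not depend on $n$. By \eqref{eq:D}, $J_\infty\leq2+Cp$, which tends to $2$ as $n\to\infty$.

Now consider any regime with $B$ cells and finite mean ages. Call slot $s$ a \emph{lapse} if $b(s)=1$ and the BS does not transmit the most recent arrival of source $0$. Let $\zeta$ be the probability of a lapse, and let $\delta=1-\frac1n\sum_{i=1}^nr_i/p$ be the fraction of strong packets that are dropped undelivered. Lemma~\ref{lem:single} gives $p\Delta_i\geq1+(1-r_i/p)^2/2$. By Jensen's inequality, the strong sources contribute at least $1+\delta^2/2$ to the cost.

For source $0$, consider the slots from its first arrival at or after $t$ through slot $t+D_0(t)-1$. Let $W(t)$ count those in which the BS transmits no packet of source $0$ that arrived at or after $t$. Then $\Delta_0=\E[D_0(t)]=2/q+\E[W(t)]$. If $s$ is a lapse and $a'<a\leq s$ are the last two arrivals of source $0$, then $s$ is counted in $W(t)$ for every $t\in(a',a]$. The gap $a-a'$ is geometric with parameter $p_0$. By stationarity, for every $y\geq0$,
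\begin{align}
\E[W(t)]\geq\E\big[(a-a')\mathbf 1\{s\text{ is a lapse}\}\big]\geq y(\zeta-p_0y).
\end{align}
Taking $y=\zeta/(2p_0)$ gives $\E[W(t)]\geq\zeta^2/(4q)$. With the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{eq:excess}
\sum_{i=0}^nw_i\Delta_i\geq2+\frac{\delta^2}2+\frac{\zeta^2}8\geq2+\frac2{17}\left(\frac\delta2+\zeta\right)^2.
\end{align}

It remains to show that $\delta$ and $\zeta$ cannot both be small. Take $T=\lceil400\xi^2/q\rceil$ consecutive slots, and let $Z$ be the sum of $b(t)-\frac12$ over them. The number of strong packets dropped undelivered in these slots has mean $\delta\sigma QT$. It is nonnegative, and it is at least the number of strong arrivals minus the number of strong deliveries minus $B$. Strong packets can be transmitted only in lapses and in the $T/2-Z$ slots with $b(t)=0$. The strong arrivals and channels are independent of the path of $b$. Conditioning on this path and then averaging gives
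\begin{align}\label{eq:drop}
\frac\delta2+\zeta\geq\frac{\E[Z^+]}T-\frac B{QT}-\left(\frac12-\sigma\right).
\end{align}
The resets of $b$ divide the $T$ slots into $R$ intervals of lengths $\ell_1,\ldots,\ell_R$, with $\E[R]\leq1+2qT$. Given these lengths, $2Z=\sum_k\pm\ell_k$ with independent fair signs. The fourth moment of this sum is at most three times the square of its second moment. By H\"older's inequality, its mean absolute value is at least $(\sum_k\ell_k^2/3)^{1/2}\geq T/\sqrt{3R}$. Symmetry and Jensen's inequality now give
\begin{align}
\frac{\E[Z^+]}T\geq\frac1{4\sqrt{3+6qT}}\geq\frac1{200\xi}.
\end{align}
Since $B/(QT)\leq1/(400\xi)$, the right side of \eqref{eq:drop} is at least $1/(500\xi)$. By \eqref{eq:excess} and Lemma~\ref{lem:regime}, $J_B\geq2(1+10^{-7}/\xi^2)$ for every $n$. Letting $n\to\infty$ proves the theorem.
\end{Proof}

By Theorems~\ref{th:main} and~\ref{th:conv}, for $0<\varepsilon<10^{-7}$, the least $B$ with $\Gamma_B\leq1+\varepsilon$ lies between $\kappa\sqrt{10^{-7}/\varepsilon}$ and $\kappa(1/\varepsilon)^{O(1/\varepsilon)}$. We next find the order of $\Gamma_B$ for all smaller buffers.

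\textit{Stack policy:} Fix $g\geq1$ and rates $r_i$ that satisfy \eqref{eq:feas}. Define
\begin{align}
\gamma_j=2g^{2^{j-1}},\qquad \beta_{j,i}=\min\{1,\gamma_jq_i\},\qquad \alpha_{j,i}=\frac{\beta_{j,i}}{\gamma_jq_i},\qquad j\geq1.
\end{align}
In each slot, the BS selects at most one new packet as a \emph{candidate}. To do so, it flags each arrival of source $i$ with probability $r_i/p_i$ and picks one flagged packet uniformly. As $\sum_jr_j\leq1$, Jensen's inequality shows that source $i$ is picked with probability at least $r_i/2$. A further coin toss makes this probability exactly $r_i/2$.

The buffer is organized as a stack, whose bottom is level $1$. Every source is \emph{eligible} at the empty stack. At a stack of depth $j\geq1$ whose top packet belongs to source $k$, source $i$ is eligible if
\begin{align}\label{eq:elig}
q_i>\gamma_j\gamma_{j+1}q_k.
\end{align}
The policy is given in Algorithm~\ref{alg:stack}. By \eqref{eq:elig}, the list of sources on the stack is a finite Markov chain, and it returns to the empty stack. We start it from its stationary law, using dummy packets.

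\begin{algorithm}[t]
\caption{One slot of the stack policy}\label{alg:stack}
\begin{algorithmic}
\State Let $j$ be the depth of the stack, and select the candidate.
\If{there is a candidate and its source $i$ is eligible}
\State Push it with probability $\alpha_{j+1,i}$.
\EndIf
\State Drop all new packets that were not pushed.
\If{the stack is not empty}
\State Transmit the top packet, with source $k$ and level $d$.
\State Pop it if it is delivered, and otherwise pop it with probability $(\beta_{d,k}-q_k)/(1-q_k)$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stack}
Under the stack policy, user $i$ has average age at most $12g/r_i$, and the mean number of stored packets is at most $1$. If $g=g_B$, the policy needs at most $B$ cells.
\end{lemma}
\begin{Proof}
A packet of source $i$ at level $j$ is popped with probability $\beta_{j,i}$ in each of its transmissions. An eligible candidate for this level is therefore pushed and eventually delivered with probability $\alpha_{j,i}q_i/\beta_{j,i}=1/\gamma_j$. Also,
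\begin{align}\label{eq:load}
\sum_i\frac{r_i\alpha_{j,i}}{\beta_{j,i}}\leq\frac1{\gamma_j}\leq\frac12.
\end{align}
Let $e(s)\leq\frac12$ be the probability of a push at stack $s$, and let $\nu$ be the stationary law at slot boundaries. As in a preemptive last-come first-served queue \cite{kelly}, the chain moves on a tree, so the flows across each edge balance. For $s$ of depth $j-1$ and an eligible source $i$,
\begin{align}
\nu(s)\frac{r_i}2\alpha_{j,i}(1-\beta_{j,i})=\nu(s,i)\big(1-e(s,i)\big)\beta_{j,i}.
\end{align}
By \eqref{eq:load}, $P(\text{depth}=j)\leq P(\text{depth}=j-1)/\gamma_j$. Since the $\gamma_j$ are nondecreasing,
\begin{align}\label{eq:depth}
P(\text{depth}\geq j)\leq\frac1{\gamma_1\cdots\gamma_j}=\frac{2g}{2^j\gamma_{j+1}}\leq2^{-j}.
\end{align}
This proves the bound on the mean number of stored packets.

A \emph{round} at $s$ starts at a slot boundary with stack $s$. It lasts one slot if there is no push, and otherwise lasts until the pushed packet is popped. Let $\tau(s)$ be the mean time until the top packet of $s$ is popped, and let $\beta$ be its pop probability. We show that $\tau(s)\leq2/\beta$, by induction from the deepest stacks. By the induction hypothesis, a pushed packet with pop probability $\beta'$ stays for a mean time of at most $1+2(1-\beta')/\beta'\leq2/\beta'$. By \eqref{eq:load}, a round has mean length at most $1-e(s)+\frac12\leq\frac32$. It pops the top packet of $s$ with probability $(1-e(s))\beta$. Wald's identity gives $\tau(s)\leq2/\beta$.

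Now fix a source $i$ and a stack $s$ of depth $j$. Consider the mean time until a new packet of source $i$ is delivered or the top packet of $s$, if there is one, is popped. If $i$ is eligible, each round delivers such a packet with probability at least $r_i/(2\gamma_{j+1})$, so this time is at most $3\gamma_{j+1}/r_i$. If $i$ is not eligible and the top packet belongs to source $k$, this time is at most
\begin{align}
\tau(s)\leq2\max\left\{1,\frac1{\gamma_jq_k}\right\}\leq\frac{2\gamma_{j+1}}{q_i}\leq\frac{2\gamma_{j+1}}{r_i}.
\end{align}
Adding over the levels of the initial stack and using \eqref{eq:depth},
\begin{align}
\E[D_i(t)]\leq\frac3{r_i}\sum_{j\geq0}\gamma_{j+1}P(\text{depth}\geq j)\leq\frac{12g}{r_i}.
\end{align}
The age bound follows from \eqref{eq:D}.

Finally, by \eqref{eq:elig}, a packet pushed to level $B+1$ has $q_i\geq4^Bg^{3(2^B-1)}q_-$. If $B\geq1$ and $g$ equals the first term in \eqref{eq:g}, this exceeds $q_+$, so there is no such push. If $g$ equals the second term, then $\gamma_{B+1}q_i\geq g^{2^{B+2}-3}q_-=1$. The packet is then popped in its arrival slot and is never stored.
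\end{Proof}

The stack policy has the best possible worst-case order. To prove this, we show that a policy with small ages must hold a packet of a weak source for a long time. During that time it must also hold a packet of a stronger source, and so on until it runs out of cells.

\begin{theorem}\label{th:small}
For all $0<q_-\leq q_+\leq1$ and $B\geq0$, we have $g_B/512\leq\Gamma_B\leq24g_B$.
\end{theorem}
\begin{Proof}
For the upper bound, choose the $r_i$ to minimize $\sum_iw_i/(2r_i)$ subject to \eqref{eq:feas}. The minimum is at most $J_\infty$ by Lemmas~\ref{lem:regime} and~\ref{lem:single}, and Lemma~\ref{lem:stack} gives $J_B\leq24g_BJ_\infty$.

For the lower bound, put $g=g_B$. We may assume $g\geq512$. Take sources $j=0,\ldots,B$ with
\begin{align}
p_j=q_j=q_-g^{3(2^j-1)},\qquad w_j=q_j/4^{j+1}.
\end{align}
By \eqref{eq:g}, $q_j\leq q_+$ and $q_j\leq g^{-2^B}$ for all $j$. Using \eqref{eq:rand} with $\mu_j=2^{-j-1}$ gives $J_\infty\leq2$. Suppose that $J_B<g/256$. By Lemma~\ref{lem:regime}, there is a regime with $B$ cells in which $\Delta_j\leq G_j/q_j$, where $G_j=4^jg/64\geq1$.

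Let $X_j(t)$ be the number of consecutive slots immediately before $t$ at whose end the buffer held a packet of each of the sources $0,\ldots,j-1$. We set $X_0(t)=\infty$. Define
\begin{align}
\phi_j(\ell)=P(X_j(t)\geq\ell),\qquad f_j=4^jg^{1-2^j},\qquad m_j=8G_j/q_j.
\end{align}
We prove by induction that, for $0\leq j\leq B$, there is a power of two $\ell$ with
\begin{align}\label{eq:ind}
\phi_j(\ell)\geq f_j,\qquad \ell\phi_j(\ell)\geq m_j.
\end{align}
This holds for $j=0$. Assume it for $j$, take the smallest such $\ell$, and put $\phi=\phi_j(\ell)$. Note that $\ell\geq8/q_j$. The first condition in \eqref{eq:ind} also holds at $\ell/2$, so the second fails there. Consequently,
\begin{align}\label{eq:min}
\phi_j(\ell/2)<2\phi,\qquad \ell\phi<2m_j.
\end{align}
Put $y=1/(\ell q_j)$, so that $\phi/(16G_j)<y\leq1$.

By Markov's inequality, $P(v_j(t)>\ell/4)\leq m_j/(2\ell)\leq\phi/2$. Thus, with probability at least $\phi/2$, we have both $X_j(t)\geq\ell$ and $v_j(t)\leq\ell/4$. On this event, user $j$ receives a packet in one of the preceding $\ell/4$ slots, and that slot $s$ has $X_j(s)\geq3\ell/4$. By stationarity, a given slot has these two properties with probability at least $2\phi/\ell$. A transmission succeeds with probability $q_j$ independently of the past, so
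\begin{align}\label{eq:tx}
P\big(X_j(s)\geq3\ell/4,\ \text{source }j\text{ is transmitted in slot }s\big)\geq2y\phi.
\end{align}

Let $\ell'$ be the largest power of two not exceeding $y/(2q_j)$. Since
\begin{align}
\frac y{2q_j}\geq\frac{f_j}{32G_jq_j}=\frac{2g^{-2^j}}{q_j}\geq2,
\end{align}
it is a positive integer. Also, $y/(4q_j)\leq\ell'\leq\ell/4$. Suppose that the packet transmitted in \eqref{eq:tx} arrived in a slot $s-a$ with $0\leq a<\ell'$. Then $X_j(s-a)\geq\ell/2$, and this event is independent of the arrivals in slot $s-a$. By \eqref{eq:min}, this case has probability at most $\ell'p_j\phi_j(\ell/2)\leq y\phi$. In the remaining case, the packet has been stored for at least $\ell'$ slots, so $X_{j+1}(s)\geq\ell'$. Therefore,
\begin{align}\label{eq:next}
\phi_{j+1}(\ell')\geq y\phi\geq\frac{f_j^2}{16G_j}=f_{j+1}.
\end{align}
For $j<B$, we also have
\begin{align}
\ell'\phi_{j+1}(\ell')\geq\frac{y^2\phi}{4q_j}\geq\frac{f_j^3}{1024G_j^2q_j}=\frac{4^{j+1}g}{q_{j+1}}\geq m_{j+1},
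\end{align}
which completes the induction. For $j=B$, \eqref{eq:next} says that the buffer holds packets of $B+1$ sources with positive probability. This is a contradiction, so $J_B\geq g/256$.
\end{Proof}

For example, when $q_+$ is small enough that the first term in \eqref{eq:g} is the minimum, one, two and three cells lose factors of order $\kappa^{1/3}$, $\kappa^{1/9}$ and $\kappa^{1/21}$.

\textit{Storage cost:} We finally return to the approach proposed in \cite{bue}. A cost per stored packet per slot is the Lagrange multiplier of the relaxed constraint that the \emph{time-average} expected number of stored packets is at most $B$. Let $\bar J_B$ be the optimal weighted age under this constraint. By weak duality, no storage cost gives a Lagrangian lower bound above $\bar J_B$.

\begin{corollary}
For $B\geq1$, the supremum of $J_B/\bar J_B$ over the networks in \eqref{eq:Gamma} lies between $g_B/12288$ and $24g_B$.
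\end{corollary}
\begin{Proof}
By Lemma~\ref{lem:stack}, the stack policy with $g=1$ satisfies the relaxed constraint. With the rates used in Theorem~\ref{th:small}, this gives $J_\infty\leq\bar J_B\leq24J_\infty$. The claim follows from Theorem~\ref{th:small}.
\end{Proof}

Thus, for fixed $B\geq1$, the relaxation is accurate within a constant factor when $\kappa$ is bounded, and its worst-case gap grows as a power of $\kappa$. In the networks of Theorem~\ref{th:small}, one cell suffices on average. The loss comes from rare periods in which weak users occupy all the cells while a strong user waits.

\end{document}
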